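# A larger matching based neighborhood for the Vehicle Routing Problem, and a conditional upper bound on neighborhood size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the multi-insertion neighborhood of Angel, Bampis and Pascual for the Vehicle Routing Problem (VRP). The new neighborhood is defined for arbitrary demands and can be searched in $O(n^3)$ time, where $n$ is the number of customers. For unit demands and $k$ full tours of capacity $C\ge3$, it contains $\Lambda=(2k)!\,(k!)^{C-3}$ solutions. When $C\to\infty$ and $C=n^{o(1)}$, this raises the size from $n^{(1/2+o(1))n}$ to $n^{(1-o(1))n}$. We then show that $\Lambda$ is optimal up to a subexponential factor, for asymmetric distances, $k$ vehicles and $3\le C\le k^\delta$, where $\delta>0$ is an absolute constant. Unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, no polynomially searchable neighborhood in this setting has $\Lambda\exp(k^{1-\delta})$ members for all large $k$.

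**Keywords:** local search, exponential neighborhood, vehicle routing problem, matching, computational complexity

## 1 Introduction

A local search algorithm repeatedly replaces its current solution by the best solution in a neighborhood. One would like this neighborhood to be as large as possible while remaining searchable in polynomial time [AEOP02]. For the traveling salesman problem (TSP), inserting cities by an assignment algorithm gives somewhat more than $(n/2)!$ tours [SD81, Gut99]. Deineko and Woeginger [DW00] asked whether $(\alpha n)!$ is possible for some $\alpha>1/2$. In the other direction, Gutin and Yeo [GY03] excluded the size $\beta(n-r)!$ for the asymmetric TSP, for fixed $\beta>0$ and $r$, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.

Angel, Bampis and Pascual [ABP08] carried the insertion idea over to the VRP. They proved that their *multi-insertion neighborhood* is polynomially searchable for unit demands, and that searching it is $\mathcal{NP}$-hard for arbitrary demands. For a solution with $n$ customers and $k$ tours it has at most $(n+k)^{(n+k)/2}$ members, so the exponent $1/2$ appears again. We know of no later result that raises this exponent for the VRP under exact polynomial search.

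In this paper we raise the exponent and, for asymmetric distances and small capacities, determine how far it can be raised. Our neighborhood contains the unit-demand neighborhood of [ABP08] as a special case. For arbitrary integer demands it can be chosen to contain at least a fraction $(4C)^{-n}$ of all solutions with $k$ tours. For unit demands and $n=kC$, $C\ge3$, it can be chosen to contain
$$\Lambda(k,C)=(2k)!\,(k!)^{C-3}$$
solutions. For fixed $C$, the exponent goes from at most $\frac12+\frac1{2C}$ to $1-\frac1C$, a strict gain when $C\ge4$.

Most of the paper is devoted to the converse. Assume $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$, unit demands, $k$ vehicles and $3\le C\le k^\delta$. We show that no neighborhood that is polynomially searchable for asymmetric distances, however it is defined, exceeds $\Lambda(k,C)$ by a factor $\exp(k^{1-\delta})$ for all large $k$.

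The ingredients of the neighborhood are classical. Exchanging the tails of two tours is the 2-opt\* move [PR95]. Chaining tasks with fixed intervals by a matching goes back to Dantzig and Fulkerson [DF54], and we use load where they use time. Matchings between layers are common in multidimensional assignment [BCS94, KG11]. The plan of the converse, which is to find a hard problem inside any large set of solutions, is that of [GY03] and of the lower bounds for maximal-in-range mechanisms [BDF+10]. Other tools are credited where they are used.

**Overview.** Section 2 defines the neighborhood and estimates its size, and Section 3 shows how to search it. Section 4 states the upper bound and studies the structure of neighborhoods that violate it. Section 5 turns this structure into a reduction, and Section 6 concludes.

**Notation and definitions.** The depot is $0$ and the customers are $1,\dots,n$. Customer $x$ has a positive integer demand $q_x$. The distances $d_{x,y}$ need not be symmetric, and $d_{0,0}=0$. A *tour* leaves the depot, visits customers of total demand (*load*) at most $C$, and returns. A *solution* is an unordered set of directed tours that visits every customer once. Its cost is its total length.

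As in [DW00], a neighborhood does not depend on the distances. It is *polynomially searchable* if a member of minimum cost can be found in polynomial time from the distance matrix.

The problem MIN WPRCM of [ABP08] is given by a weighted bipartite graph with sides $V_1,V_2$, a partition of $V_2$ into classes, and a quota for each class. It asks for a minimum-weight matching that covers $V_1$ and uses no more vertices of any class than its quota. Logarithms are natural, and $H$ denotes entropy.

## 2 The cut-and-insert neighborhood

Let $S$ be a solution with $k$ tours. Declare some customers *mobile* and remove them, shortcutting the tours. Regard each remaining tour as a path between two copies of the depot. Next, *cut* some of the arcs that join two customers. The paths fall apart into *segments*.

Give each segment $\sigma$, of load $q(\sigma)$, a quota $r_\sigma$, a demand bound $w_\sigma$ and an interval $[\alpha_\sigma,\beta_\sigma]\subseteq[0,C]$ such that
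$$\beta_\sigma-\alpha_\sigma\ge q(\sigma)+r_\sigma w_\sigma .$$
A *neighbor* of $S$ is obtained by two operations.

1. Insert each mobile customer into an uncut arc, at most one per arc. A segment $\sigma$ receives at most $r_\sigma$ customers, each of demand at most $w_\sigma$.
2. Join the tails of the cut arcs to their heads by a bijection. A tail in $\sigma$ may be joined to a head in $\sigma'$ only if $\beta_\sigma\le\alpha_{\sigma'}$.

Every neighbor is feasible. A segment next to a cut contains a customer, so its interval has positive length, and the second operation creates no cycle. The segments therefore form $k$ paths between copies of the depot. The intervals along a path have disjoint interiors, so its load is at most $C$.

We call this the *cut-and-insert neighborhood*. With unit demands, no cuts, intervals $[0,C]$, $w_\sigma=1$ and $r_\sigma=C-q(\sigma)$, it is the multi-insertion neighborhood. In that special case the mobile customers cannot outnumber the remaining arcs. There are then at most $(n+k)/2$ of them, which gives the bound $(n+k)^{(n+k)/2}$ quoted above.

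**Example 1.** Let $C=4$, with unit demands and tours $(0,1,2,3,4,0)$ and $(0,5,6,7,8,0)$. Make $1,4,5,8$ mobile, and cut $(2,3)$ and $(6,7)$. Give the segments $(0,2)$ and $(0,6)$ the interval $[0,2]$, and give $(3,0)$ and $(7,0)$ the interval $[2,4]$. All quotas and demand bounds are $1$. There are $4!\cdot2!=48$ neighbors. One of them has the tours $(0,8,2,7,1,0)$ and $(0,4,6,3,5,0)$.

**Theorem 2.1** *Let $S$ be a solution with $k$ nonempty tours.*

*(a) For arbitrary integer demands, $S$ has a cut-and-insert neighborhood that contains $S$ and has at least $(n-k)!/C^{n-k}$ members with $k$ tours. This is at least a fraction $(4C)^{-n}$ of all solutions with $k$ tours.*

*(b) For unit demands, $C\ge3$ and $n=kC$, it has one that contains $S$ and has at least $\Lambda(k,C)$ members.*

**Proof:** (a) Take no mobile customer, set all quotas to $0$, and cut all $n-k$ arcs between customers. Give the segment of $x$ the interval $[\ell_x-q_x,\ell_x]$, where $\ell_x$ is the load delivered by its tour up to and including $x$. Let $m_t$ be the number of cut arcs whose tail has $\ell_x=t$. Their heads can be permuted freely, and different permutations give different solutions. By the multinomial theorem,
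$$\prod_{t<C}m_t!\ge (n-k)!/C^{n-k}.$$
The number of solutions with $k$ tours is at most $\binom{n-1}{k-1}n!/k!\le4^n(n-k)!$.

(b) Make the first and last customer of every tour mobile, and cut all remaining arcs between customers. The interval of a segment is $[t-1,t']$, where $t,\dots,t'$ are the positions it occupies in $S$, counting the adjacent mobile customers. Its quota is its number of depot arcs, and $w_\sigma=1$. The $2k$ mobile customers can be placed on the $2k$ depot arcs in any order. Each of the $C-3$ layers of cut arcs can be rejoined in $k!$ ways. $\square$

For $C=n^{\gamma+o(1)}$ with $C\to\infty$ and fixed $0\le\gamma<1$, we have $\Lambda(k,C)=n^{(1-\gamma+o(1))n}$. The exponent thus exceeds $1/2$ for every $\gamma<1/2$.

Part (a) is also useful for large capacities if there is some slack. Suppose that every tour of $S$ has at most $h$ customers and load at most $(1-\varepsilon)C$. Rounding the demands up to multiples of $\varepsilon C/h$ keeps $S$ feasible and gives at least $(n-k)!\,(\varepsilon/h)^{n-k}$ neighbors.

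## 3 Reduction of the exploration to two matching problems

**Theorem 3.1** *For arbitrary demands and distances, a best member of a cut-and-insert neighborhood can be found, or the neighborhood found to be empty, with $O(n^3)$ arithmetic operations.*

**Proof:** The cost of a neighbor is the sum of three terms: the length of the uncut arcs, the increase caused by the insertions, and the length of the joining arcs. The first is constant. The two operations do not constrain each other, so the other two terms can be minimized separately.

For the insertions, let $V_1$ be the set of mobile customers and $V_2$ the set of uncut arcs, with one class of quota $r_\sigma$ for each segment $\sigma$. Join $x$ to an arc $(y,z)$ of $\sigma$ if $q_x\le w_\sigma$, with weight $d_{y,x}+d_{x,z}-d_{y,z}$. This is an instance of MIN WPRCM. By [ABP08, Section 4], it is a minimum cost flow problem with $O(n)$ nodes and flow value at most $n$, so successive shortest paths solve it in $O(n^3)$ operations.

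The joining arcs are found by solving an assignment problem between tails and heads, within the same bound. $\square$

## 4 Structure of larger neighborhoods

From now on demands are unit, $n=kC$, and there are $k$ vehicles. Every tour then has exactly $C$ customers, and we identify it with a $C$-tuple.

**Theorem 4.1** *There is an absolute constant $\delta>0$ with the following property. For each large $k$, let $3\le C=C(k)\le k^\delta$, and let $F_k$ be a set of solutions with $k$ tours of the unit-demand VRP with $kC$ customers and capacity $C$. Suppose that $F_k$ is polynomially searchable for all, possibly asymmetric, matrices with distances in $\{1,2\}$. If*
$$|F_k|\ge\Lambda(k,C)\exp(k^{1-\delta})$$
*for all large $k$, then $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*

These matrices satisfy the triangle inequality. The search algorithm may also receive polynomial advice, such as the current solution.

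The proof occupies this section and the next. In the neighborhood of Theorem 2.1(b), a customer keeps its position, except that positions $1$ and $C$ are interchangeable. We show that a much larger family must let many customers occupy two other positions $i$ and $j$. Such customers then serve as switches in a reduction.

Write $F=F_k$ and $R=k^\delta$, with $\delta\le1/20$. Throughout, $k$ is large. We call a sequence of tours *extendable* if its entries are distinct tours of a single member of $F$. The first lemma uses conditioning to reduce correlations, as in [RT12].

**Lemma 4.2** *For every integer $T$ with $3\le T\le k^{1/20}$, there are a set $V$ of $v\ge C$ customers, a distribution $\nu$ on $V^C$, and a collection of extendable sequences, called* safe, *such that:*

*(a) $H(\nu)\ge\log\Theta+\frac1{2R}$, where $\Theta=4(v/C)^C$;*

*(b) the empty sequence is safe;*

*(c) if $Q$ is safe and has fewer than $T$ entries, then $\nu\{P: QP\text{ is not safe}\}\le T^{-2}$.*

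**Proof:** Let $X_1,\dots,X_k$ be the tours of a uniformly random member of $F$, in uniformly random order. Put
$$h_t=H(X_{t+1}\mid X_1,\dots,X_t),\qquad \theta_t=\log\bigl(4(k-t)^C\bigr).$$
Since $\sum_t h_t=\log(k!\,|F|)$ and $(2k)!\ge4^k(k!)^2/(2k+1)$, we have
$$\sum_{t=0}^{k-1}(h_t-\theta_t)\ge k/R-\log(2k+1).$$
Given a value $x$ of $(X_1,\dots,X_t)$, let $\nu_x$ be the law of $X_{t+1}$. Only $(k-t)C$ customers remain, so $H(\nu_x)-\theta_t\le C\log C$.

Let $W=T^4\le k^{1/5}$. For $t\le k-W$, let $\Delta_x$ be the relative entropy of the conditional law of $(X_{t+1},\dots,X_{t+W})$ with respect to the product $\nu_x^W$. By exchangeability, the mean of $\Delta_x$ is $\sum_{r<W}(h_t-h_{t+r})$. Summed over $t$, these means telescope to at most $W^2C\log n$. Hence
$$\sum_{t=0}^{k-W}\mathbb E\bigl[H(\nu_x)-\theta_t-2C^2\Delta_x\bigr]\ge \frac kR-\log(2k+1)-WC\log C-2C^3W^2\log n\ge\frac k{2R}.$$
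Choose $t$ and $x$ for which the bracket is at least $1/(2R)$. Let $\nu=\nu_x$, and let $V$ be the set of remaining customers. Then (a) holds, and $\Delta_x\le1/2$. By Pinsker's inequality, $W$ independent samples from $\nu$ are extendable with probability at least $1/2$.

Call a sequence of length $\ell\le T$ safe if, when followed by $(T-\ell)T^3$ independent samples from $\nu$, it is extendable with probability at least $\frac12-\frac\ell{4T}$. Safe sequences are extendable, and (b) holds.

For (c), let $\varepsilon$ be the measure of the set of *bad* tours $P$, those for which $QP$ is not safe. Among the samples following $Q$, either the first $T^3$ contain no bad tour, or we keep the first bad one and discard the rest of these $T^3$. Subsequences of extendable sequences are extendable, so
$$\tfrac12-\tfrac\ell{4T}\le(1-\varepsilon)^{T^3}+\tfrac12-\tfrac{\ell+1}{4T}.$$
Thus $\varepsilon\le\log(4T)/T^3\le T^{-2}$. $\square$

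We next extract from $\nu$ disjoint sets $B\subseteq V^C$, called *pieces*. The members of a piece agree on a set of positions, called its *kernel*.

A *frame* is a triple $(B,a,b)$ consisting of a piece and two customers of $V$. In a random frame, $B$ has probability proportional to $|B|$, and $a,b$ are independent and uniform. The *window* of a position $t$ is $\{t-1,t,t+1\}\cap\{1,\dots,C\}$. A *$t$-completion* of $(B,a,z,b)$ is a uniformly random member of $B$ that has $a,z,b$ in positions $t-1,t,t+1$. Positions $0$ and $C+1$ are disregarded.

**Lemma 4.3** *There is an absolute constant $c_0$ such that the following holds with $L=R^{c_0}$. If $\nu$ satisfies Lemma 4.2(a), there are positions $i\in\{2,\dots,C-1\}$ and $j\ne i$, a family of pieces whose kernels avoid the windows of $i$ and $j$, and, for $t\in\{i,j\}$, a set of* $t$-admissible *tuples $(B,a,z,b)$, all of which have $t$-completions, such that:*

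*(a) if $\pi_t(z)$ is the probability that a random frame and $z$ form a $t$-admissible tuple, then the average of $\min(\pi_i(z),\pi_j(z))$ over $z\in V$ is at least $1/L$;*

*(b) in the $t$-completion of a $t$-admissible tuple, any $r$ positions outside the kernel and the window take prescribed values with probability at most $(L/v)^r$;*

*(c) for a random frame and an independent uniform $z\in V$, the probability that the tuple is $t$-admissible and its completion equals $P$ is at most $L\nu(P)$, for every $P$.*

**Proof:** *A large set on which $\nu$ is not small.* Let $p_1\ge p_2\ge\cdots$ be the probabilities of $\nu$, and let $r_0=(1+\frac1{4R})\Theta$. Suppose that $p_r<1/(R^6r)$ for all $r\ge r_0$. These terms have total mass at most $(1+C\log v)/R^6\le R^{-4}$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$, so
$$H(\nu)\le2R^{-2}+\log r_0+R^{-4}C\log v<\log\Theta+\tfrac1{2R},$$
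a contradiction. There is therefore a set $G$ with $|G|\ge r_0$ on which $\nu\ge1/(R^6|G|)$.

*The pieces.* We use the greedy partition of [GPW17, KZ24]. Put $K=(eC)^3$ and start with $G'=G$. While $|G'|\ge(1+\frac1{8R})\Theta$, choose a set $I$ of positions, and values for them, to maximize $|B|(v/K)^{|I|}$, where $B$ is the set of members of $G'$ having these values. Remove $B$ from $G'$ and make it a piece with kernel $I$.

The pieces cover at least a fraction $1/(9R)$ of $G$. Comparison with the empty kernel gives
$$|B|\ge\bigl(1+\tfrac1{8R}\bigr)\Theta\,(K/v)^{|I|}.\tag{1}$$
Comparison with larger kernels shows that, for $X$ uniform in $B$,
$$\Pr[X\text{ has prescribed values in $r$ given positions outside }I]\le(K/v)^r.\tag{2}$$

*Customers with two positions.* Fix a piece $B$. Call a position *open* if its window avoids $I$. If $u$ positions are open, then $C-u\le3|I|$. Put $\gamma=1/(18RC)$, and call $z$ *heavy* at an open position $t$ if $\Pr[X_t=z]\ge\gamma/v$. Let $Z$ be the set of customers that are heavy at two open positions forming a pair other than $\{1,C\}$.

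For open $t$, let $V_t$ be the set of customers outside $Z$ that are heavy at $t$. These sets are pairwise disjoint, except possibly $V_1$ and $V_C$. The inequality of arithmetic and geometric means gives $\prod_t|V_t|\le4(v/u)^u$, where $(v/u)^u$ is read as $1$ if $u=0$. The number of members of $B$ with $X_t\in V_t$ for all open $t$ is therefore at most
$$4(v/u)^u\,v^{C-u-|I|}\le\Theta\,v^{-|I|}(eC)^{C-u}\le\Theta\,(K/v)^{|I|}.$$
By (1), the other members form at least a fraction $1/(9R)$ of $B$. Each of them has, in some open position, a customer that is not heavy there or that belongs to $Z$. By (2),
$$C\gamma+CK|Z|/v\ge1/(9R),\qquad\text{so}\qquad |Z|\ge\gamma v/K .$$
Hence some pair of open positions $i\ne j$, with $1<i<C$, has a set $Z_B$ of at least $\gamma v/(KC^2)$ customers heavy at both. Keep only the pieces that share one such pair $(i,j)$, chosen so that their union $G^*$ has at least $|G|/(9RC^2)$ members.

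*Admissible tuples.* Let $t\in\{i,j\}$ have a window of size $w\le3$. Call $(B,a,z,b)$ $t$-admissible if at least a fraction $\frac\gamma2v^{-w}$ of $B$ agrees with $(a,z,b)$ on the window.

For $z\in Z_B$, the inadmissible window values with $z$ in position $t$ have total probability at most $\gamma/(2v)$. The admissible ones therefore have total probability at least $\gamma/(2v)$. By (2), at least a fraction $\gamma/(2K^3)$ of the pairs $(a,b)$ give an admissible tuple. The average in (a) is thus at least $\gamma^2/(2K^4C^2)$.

By (2) again, for $r\ge1$ the probability in (b) is at most
$$(K/v)^{w+r}\cdot2v^w/\gamma\le\bigl(2K^4/(\gamma v)\bigr)^r.$$
The probability in (c) is zero outside $G^*$. For $P\in B$ it is at most
$$\frac{|B|}{|G^*|}\cdot v^{-w}\cdot\frac{2v^w}{\gamma|B|}\le\frac{18R^7C^2}{\gamma}\,\nu(P).$$
Since $C\le R$, all these factors are bounded by a fixed power of $R$. $\square$

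## 5 Hardness of exploring a larger neighborhood

We reduce from the following form of exact cover. There are $m$ elements and $m$ triples of elements, and each element lies in exactly three triples. The question is whether some of the triples partition the elements. This problem is $\mathcal{NP}$-complete [Gon85].

Take $k=\lceil(6m)^{1/\delta}\rceil$, and put
$$N=6m\le R,\qquad D=NC\le R^2,\qquad p=L^{-10},\qquad\tau=p^6/R^5 .$$
We use $M$ copies of a gadget, where $M$ is fixed at the end of the proof, and apply Lemmas 4.2 and 4.3 with $T=MN$.

**The gadget.** The gadget consists of *roles*, to be filled by customers. It is modeled on the classical reduction to 3-dimensional matching [GJ79]. For each triple $A$ and each $e\in A$ there are two *special* roles $\mathsf y_{A,e}$ and $\mathsf z_{A,e}$. There are $N$ *slots*, grouped into *blocks*. Each slot has a position and some *options* of the form (entry role, special role, exit role).

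- A triple $A=\{e_1,e_2,e_3\}$ has one block, with entries $\mathsf a_1,\mathsf a_2,\mathsf a_3$, exits $\mathsf b_1,\mathsf b_2,\mathsf b_3$, and three slots of position $i$. Slot $s$ has the options $(\mathsf a_s,\mathsf y_{A,e_s},\mathsf b_s)$ and $(\mathsf a_s,\mathsf z_{A,e_s},\mathsf b_{s+1})$, with indices modulo $3$.
- An element $e$ has three slots of position $j$. Each is a block by itself, with its own entry $\mathsf a$ and exit $\mathsf b$. The first has the options $(\mathsf a,\mathsf y_{A,e},\mathsf b)$ for $A\ni e$. The other two have the options $(\mathsf a,\mathsf z_{A,e},\mathsf b)$ for $A\ni e$.

There are $4m$ blocks, and each special role occurs in at most three of them. Entries and exits of a slot of position $t$ have *levels* $t-1$ and $t+1$. If that level is $0$ or $C+1$, the role is played by the depot. There is also one *plain* role of each level $1,\dots,C$, common to all copies.

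A *selection* chooses one option in each slot. It is *proper* if it uses every special role, and every exit other than the depot, exactly once. An exact cover gives a proper selection. The triples of the cover take their $\mathsf z$ options, the other triples take their $\mathsf y$ options, and the slots of the elements take the remaining special roles.

**Filling the roles.** A *body* consists of four frames $(B_s,a_s,b_s)$, which in a random body are independent random frames. It *accepts* $z\in V$ if $(B_s,a_s,z,b_{s'})$ is $i$-admissible for all $s,s'\in\{1,2,3\}$ and $(B_4,a_4,z,b_4)$ is $j$-admissible. Two applications of Jensen's inequality show that a random body accepts $z$ with probability at least $\pi_i(z)^9\pi_j(z)$. By Lemma 4.3(a) and convexity, it accepts a uniform $z$ with probability at least $p$.

We now use dependent random choice [FS11]. Call a tuple of customers *poor* if a random body accepts all of them with probability less than $\tau$. For a random body, let $U$ be the set of accepted customers and $\eta v^6$ the number of poor tuples in $U^6$. Then $\mathbb E(|U|/v)^6\ge p^6$ and $\mathbb E\eta\le\tau$. Some body therefore satisfies
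$$(|U|/v)^6-\frac{p^6}{2\tau}\,\eta\ge\frac{p^6}2 .$$
Fix its set $U$. We have $|U|\ge pv/2$, and a uniform tuple in $U^6$ is poor with probability at most $2\tau/p^6=2R^{-5}$. The same bound holds in $U^3$, since extensions of poor tuples are poor.

Given a selection, fill each of the $M$ copies independently as follows.

1. Give each special role an independent uniform customer of $U$.
2. Give each block an independent random body, conditioned on accepting the customers of all its special roles. This event has positive probability by the definition of $U$. The block of a triple uses the first three frames: slot $s$ gets the piece $B_s$, and $\mathsf a_s,\mathsf b_s$ get $a_s,b_s$. The other blocks use the fourth frame.
3. For each slot, draw a completion of the admissible tuple formed by its piece and its selected option. For each position $t$ outside the window, give the plain role of level $t$ to the customer in position $t$.

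The result is a multiset $\mathcal D$ of pairs (role, customer), with $D$ pairs from each copy. It does not record which plain pairs came from the same completion. This is what will hide the selection.

**The distances.** Let $\mathcal D$ be any multiset of pairs. A customer is *idle* if it occurs in no pair and *clean* if it occurs in exactly one. The depot has level $0$ as a tail and level $C+1$ as a head. An arc whose ends are clean or the depot is *permitted* in two cases:

- it goes from the entry to the special role of some option, or from the special role to the exit, within one copy;
- it goes from some level $t$ to level $t+1$, neither end is special, its tail is not a customer with an entry role, and its head is not a customer with an exit role.

An arc is *free* if it is permitted, or if each of its ends is idle or the depot. Free arcs have length $1$, and all other arcs have length $2$. Define
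$$f(\mathcal D)=\min_{S\in F}\#\{\text{arcs of $S$ that are not free}\}+|\mathcal D|-\#\{\text{customers occurring in }\mathcal D\}.$$
Every member of $F$ has $n+k$ arcs, so one call to the search algorithm computes $f(\mathcal D)$. We have $f\ge0$ and $f(\emptyset)=0$. Adding a pair affects only the arcs at its customer, and so changes $f$ by at most $3$.

**Lemma 5.1** *If there is no exact cover, then $f(\mathcal D)\ge M/C$ for every selection and every outcome.*

**Proof:** Let $S\in F$. Call a tour of $S$ *perfect* if all its arcs are free and it contains a customer that is not idle. All its customers are then clean, and all its arcs are permitted.

A perfect tour enters a special customer from level $t-1$ and leaves it to level $t'+1$, with $t,t'\in\{i,j\}$. All its other steps raise the level by one. Since it has exactly $C$ customers, the differences $t'-t$ along it sum to zero.

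Suppose that $t<t'$ at some passage. No special customer precedes this passage, because after a special customer the level always exceeds $\min(i,j)$. None follows it, because the level then exceeds $\max(i,j)$. The sum would be positive. So $t<t'$ never occurs, and then $t>t'$ cannot occur either. Every passage has $t=t'$.

Suppose that all special, entry and exit customers of some copy lie on perfect tours. In the block of a triple $A$, the entry $\mathsf a_s$ is followed either by $\mathsf y_{A,e_s},\mathsf b_s$ or by $\mathsf z_{A,e_s},\mathsf b_{s+1}$. Each exit has only one predecessor, so the three choices are of the same kind. Choose $A$ if they are the $\mathsf z$ options.

Then $\mathsf y_{A,e}$ is passed with $t=j$ exactly when $A$ is chosen. In that case it lies between the entry and the exit of the first slot of $e$. At least one of these two roles is held by a customer. That customer is adjacent in $S$, on the side of the special role, to exactly one of the $\mathsf y_{A,e}$. Every element is therefore covered exactly once, a contradiction.

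Hence every copy has a pair whose customer lies on a tour with an arc that is not free. If $S$ has $g$ such arcs, these $M$ pairs involve at most $Cg$ customers. Thus $|\mathcal D|$ exceeds the number of occurring customers by at least $M-Cg$. Finally, $g+\max(0,M-Cg)\ge M/C$. $\square$

**Lemma 5.2** *For a proper selection,*
$$\mathbb Ef(\mathcal D)\le3DM\Bigl(2R^{-4}+\frac{2L}{p\tau^3T}\Bigr).$$

**Proof:** Call a copy *rich* if in none of its blocks do the special customers form a poor tuple. A copy fails to be rich with probability at most $4m\cdot2R^{-5}\le2R^{-4}$.

List the completions of the rich copies, in a fixed order of copies and slots. If this list is not safe, there is a slot of a rich copy whose completion $P$ turns a safe prefix $Q$ into an unsafe one. We bound the probability of this event for a given slot.

Let $z$ be the customer of the special role selected by this slot. Condition on the earlier copies, on the other special customers of this copy, and on the bodies of the blocks that do not contain this role. Regard each completion as a function of its tuple and an independent random seed.

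Compare the law of $z$ and of the at most three remaining bodies with the *reference law*, in which $z$ is uniform in $V$ and these bodies are independent and unconditioned. On the event that the copy is rich, the density with respect to the reference law is at most $2/(p\tau^3)$.

Under the reference law, the tuple of our slot is a random frame together with a uniform customer. It is independent of the tuples of all other slots, because a proper selection does not use any of its four components twice. It is therefore independent of $Q$. (If some tuple is inadmissible, we regard the event as not occurring.) By Lemmas 4.3(c) and 4.2(c), the event has reference probability at most $LT^{-2}$. Summing over the $T$ slots, the list is unsafe with probability at most $2L/(p\tau^3T)$.

If the list is safe, its entries are distinct tours of some $S\in F$. Let $\mathcal D'$ consist of the pairs of the rich copies. Since the selection is proper, these pairs correspond bijectively to the positions of the listed tours. So all customers of these tours are clean for $\mathcal D'$, and all their arcs are permitted. The other tours of $S$ contain only idle customers. Hence $f(\mathcal D')=0$, and $f(\mathcal D)$ is at most $3D$ times the number of copies that are not rich.

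If the list is unsafe, we use $f(\mathcal D)\le3DM$. $\square$

The reduction does not know a proper selection. The next lemma shows that any selection will do. Its proof is a Lindeberg replacement argument, after smoothing by Poisson noise.

**Lemma 5.3** *If $M^{2/3}\ge2LD$, the values of $\mathbb Ef(\mathcal D)$ for any two selections differ by at most $24LD^2M^{2/3}$.*

**Proof:** Consider one copy, and let $Y$ be the outcome of steps 1 and 2. Its law does not depend on the selection. It determines all pairs of the copy except those from positions outside the kernels and windows. Record these remaining pairs as a set $X$ of *cells* (slot, position, customer). There are at most $Dv$ possible cells, and $|X|\le D$. Write $X'$ for the corresponding set under the second selection.

Given $Y$, the completions are independent. Lemma 4.3(b) gives, for every set $I$ of cells,
$$\Pr[I\subseteq X\mid Y]\le(L/v)^{|I|},\tag{3}$$
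and likewise for $X'$.

The joint law of the body and the special customers of a block is invariant under permuting those customers, and under permuting $b_1,b_2,b_3$. All options of a slot therefore give tuples with the same law. Consequently
$$\Pr[c\in X]=\Pr[c\in X']\quad\text{for every cell }c.\tag{4}$$

Put $\sigma=M^{2/3}$, $\mu=\sigma/v$ and $\kappa=LD/\sigma\le1/2$. Let $\xi=(\xi_c)$ be independent Poisson variables of mean $\mu$, one for each cell. Add to $\mathcal D$, for each $c$, $\xi_c$ copies of the plain pair represented by $c$. This changes $\mathbb Ef$ by at most $3D\sigma$.

We now change the selection in one copy at a time, conditioning on the other copies. Let $g(\xi)$ be the value of $f$ on the other copies and the noise. Let $g_Y(\xi)$ be its value when the pairs determined by $Y$ are added. Then $|g_Y-g|\le3D$.

For a fixed set $J$ of cells and any function $\phi$ of at most linear growth, the Poisson law satisfies
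$$\mathbb E\,\phi(\xi+\mathbf 1_J)=\mathbb E\Bigl[\phi(\xi)\prod_{c\in J}\frac{\xi_c}\mu\Bigr].$$
The expected value of $f$ with the first selection in this copy is therefore $\mathbb E[g_Y\Psi_Y]$, where
$$\Psi_Y=\sum_I\Pr[I\subseteq X\mid Y]\,\chi_I,\qquad\chi_I=\prod_{c\in I}\Bigl(\frac{\xi_c}\mu-1\Bigr).$$
Define $\Psi'_Y$ in the same way from $X'$, and let $\Psi,\Psi'$ be the averages over $Y$.

The $\chi_I$ are orthogonal, with $\|\chi_I\|_2^2=\mu^{-|I|}$. By (3), the terms of $\Psi_Y$ with $|I|=r$ have total squared norm at most
$$\Bigl(\frac L{v\mu}\Bigr)^r\,\mathbb E\Bigl[\tbinom{|X|}r\Bigm|Y\Bigr]\le\kappa^r .$$
The same bound holds for $\Psi'_Y$, $\Psi$ and $\Psi'$. The constant terms all equal $1$, and by (4) the terms of degree one in $\Psi-\Psi'$ vanish. Hence
$$\|\Psi_Y-\Psi_Y'\|_2\le3\sqrt\kappa,\qquad\|\Psi-\Psi'\|_2\le3\kappa,\qquad\mathbb E[\Psi-\Psi']=0 .$$
The Efron–Stein inequality [ES81] bounds the variance of a function of independent variables by half the sum, over the variables, of the mean squared change caused by resampling that variable. It gives $\operatorname{Var}g\le9\mu Dv=9D\sigma$.

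The effect of changing this copy is
$$\mathbb E\bigl[(g_Y-g)(\Psi_Y-\Psi'_Y)\bigr]+\mathbb E\bigl[g\,(\Psi-\Psi')\bigr].$$
By the Cauchy–Schwarz inequality, its absolute value is at most
$$9D\sqrt\kappa+9\kappa\sqrt{D\sigma}\le18LD^{3/2}\sigma^{-1/2}.$$
Summing over the $M$ copies and removing the noise on both sides gives $18LD^{3/2}M^{2/3}+6DM^{2/3}\le24LD^2M^{2/3}$. $\square$

**Proof of Theorem 4.1:** The quantities $L$, $D$, $1/p$ and $1/\tau$ are bounded by fixed powers of $R$ that do not depend on $T$ or $\delta$. We can therefore choose an absolute constant $c$ such that, for $M=\lceil R^c\rceil$ and large $k$, Lemma 5.3 applies and the bounds in Lemmas 5.2 and 5.3 are each at most $M/(4R)$. Set $\delta=1/(20(c+2))$. Then $T=MN\le R^{c+2}=k^{1/20}$, as Lemma 4.2 requires.

Generate $\mathcal D$ using the first option of every slot. If an exact cover exists, then $\mathbb Ef(\mathcal D)\le M/(2C)$, so $f(\mathcal D)<M/C$ with probability at least $1/2$. If none exists, then $f(\mathcal D)\ge M/C$ always, by Lemma 5.1.

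We have not shown that the sampling can be done efficiently, so we replace it by advice. Name each special role by the index of its triple, the rank of its element in that triple, and the letter $\mathsf y$ or $\mathsf z$. Order the options of each slot by these names. The experiment then depends on the instance only through the sets of three special roles that occur in the blocks of the elements.

Draw a *table* that contains, for each copy, the special customers, the outcomes of steps 2 and 3 for the $m$ blocks of triples, and two independent such outcomes for every possible set of three special roles. Only the resulting customers are stored, so the table has polynomial size. Every instance of size $m$ can read from it a sample of its own $\mathcal D$, with the correct law.

There are at most $m^{3m}$ instances. By the union bound, some list of $O(m\log m)$ tables contains, for every positive instance, a table giving $f(\mathcal D)<M/C$. With this list and $C(k)$ as advice, polynomially many calls to the search algorithm decide exact cover. Since $n$ is polynomial in $m$, we obtain $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. $\square$

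## 6 Conclusion

Cutting and rejoining tours at compatible loads enlarges the multi-insertion neighborhood and allows arbitrary demands, while the search remains cubic. For unit demands, $k$ full tours, asymmetric distances and $3\le C\le k^\delta$, the resulting size $(2k)!\,(k!)^{C-3}$ is the best possible up to a factor $\exp(k^{1-\delta})$, in the sense of Theorem 4.1 and unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. For $C=3$ our construction makes no cuts, so the neighborhood of [ABP08] is itself optimal in this sense.

We have not tried to optimize $\delta$. Some restriction on the capacity is necessary: for $C\ge n^{1/2+\varepsilon}$, multi-insertion already gives far more than $\Lambda(k,C)$ neighbors. We do not know whether the upper bound extends to all $C\le n^{1/2-\varepsilon}$, nor what the optimal size is for symmetric distances. Our results do not settle the question of Deineko and Woeginger, which concerns a single tour.
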